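# Iterative Compression, Acyclicity, and the Vapnik-Chervonenkis Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iterative compression algorithm learns from a stream while saving at most $k$ examples. Floyd and Warmuth (1995) called such an algorithm *acyclic* if every change of its saved set is a step upward in one fixed partial order. On a finite domain, an acyclic algorithm exists exactly when samples can be compressed by keeping the subsample that is best under a fixed ranking, as support vector machines do. Every class of finite Vapnik-Chervonenkis (VC) dimension is known to have a sample compression scheme of bounded size. We show that this theorem fails for acyclic compression. For every $k$ there is a finite class of VC dimension at most three with no acyclic algorithm of size $k$. The lower bound for ranked compression allows arbitrary hypotheses and any prescribed number of extra bits.

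The same classes have a stable compression scheme of size five, and an iterative algorithm of size five that converges on every target. The obstruction is thus the requirement of one order for all targets. We also show that acyclic compression can need $\Omega(d\log\log(L/d))$ examples for classes of VC dimension $d$ and Littlestone dimension $L$.

**Keywords:** Sample compression, iterative compression, Vapnik-Chervonenkis dimension

## 1. Introduction

This paper asks whether every learnable concept class can be compressed by optimization, that is, by keeping the few examples that score best under some fixed rule. We show that the answer is no, already in VC dimension three.

Many familiar compression schemes are of this kind. A support vector machine keeps the examples that force the smallest margin. The usual learner for axis-parallel rectangles keeps the positive examples that span the largest rectangle. In each case the score depends only on the examples that are kept, so it also drives an on-line algorithm: after a mistake, keep the best subset of the old examples and the new one. The score improves with every mistake, and the algorithm never returns to a set that it has left.

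Floyd and Warmuth (1995, Section 9.3), following Floyd (1989), called such procedures iterative compression algorithms, and singled out the last property as acyclicity. Their main question was whether a class of VC dimension $d$ always has a compression scheme of size $O(d)$. Moran and Yehudayoff (2016) obtained size $2^{O(d)}$, and Cai et al. (2026) obtained a nearly quadratic size. Both constructions choose their examples by a minimax argument on the whole sample, and neither supplies a fixed score.

For schemes with a fixed ranking, Zhou, Rong, and Lin (2026) give an upper bound that also depends on the Littlestone dimension. The best published lower bound that we know is $\Omega(d^2)$, proved for example by Huang and Lu (2026). When all samples have the same domain, $O(d^2)$ examples suffice, by the recursive teaching bound of Hu, Wu, Li, and Wang (2017). These results leave room for a quadratic bound in general.

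Our main result, Theorem 5, shows that there is no bound in terms of the VC dimension at all. It rules out a general compression theorem based on support vectors for a fixed objective, on local improvement of a fixed potential, or on peeling samples off in a fixed order. It does not settle the $O(d)$ question for unrestricted schemes.

Section 2 reviews the known bounds. Section 3 defines acyclic algorithms and identifies the obstruction to them, which we call a branching family. Section 4 constructs a branching family. Section 5 realizes it in a class of logarithmic VC dimension, and Section 6 realizes it in VC dimension three. Section 7 gives the scheme of size five, and Section 8 discusses related work and open questions.

**Definition.** Logarithms are to base two. A *concept* is a subset of a domain $X$, identified with its indicator function. A *sample* is a finite subset of $X\times\{0,1\}$. It is *realizable* in a class $C$ if some concept in $C$ agrees with it. Two samples *conflict* if they give opposite labels to some point.

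## 2. Sample compression and the VC dimension

In this section we recall the two upper bounds with which our results should be compared. Neither is used in our proofs.

**Definition.** A set $W\subseteq X$ is *shattered* by $C$ if every subset of $W$ has the form $c\cap W$ with $c\in C$. The *VC dimension* is the largest size of a shattered set. The *Littlestone dimension* is the smallest worst-case mistake bound of a deterministic on-line algorithm for $C$ (Littlestone, 1988).

A *compression scheme of size $k$ using $b$ bits* maps each realizable sample $S$ to a subsample $f(S)$ of at most $k$ examples and to $b$ bits. From these it reconstructs a hypothesis that agrees with $S$. The hypothesis need not belong to $C$. Unless bits are mentioned, $b=0$. A scheme is *stable* if $f(S)\subseteq S'\subseteq S$ implies $f(S')=f(S)$.

THEOREM 1 *(Cai et al., 2026) Every class of VC dimension $d\ge2$ has a compression scheme of size $O(d^2\log^2d)$ using $O(d\log^2d)$ bits.*

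**Definition.** A scheme of size $k$ is *ranked* if there is a linear order on the realizable samples of at most $k$ examples such that $f(S)$ is always the highest one contained in $S$. Any extra bits may depend on all of $S$.

THEOREM 2 *(Zhou et al., 2026) Every class of VC dimension $d\ge1$ and finite Littlestone dimension $L$ has a ranked scheme of size $O(d\log^2(2+L/d))$.*

## 3. Acyclic iterative compression algorithms

In this section we relate acyclic algorithms to ranked schemes, and give a combinatorial obstruction to both.

**Definition.** An *iterative compression algorithm of size $k$* has a collection of realizable samples of at most $k$ examples, called its *compression sets*. The empty set is one of them. Each compression set $B$ represents a hypothesis $h_B$. Suppose that the algorithm holds $B$ and receives an example $z$ that $h_B$ mislabels, with $B\cup\{z\}$ realizable. The algorithm then moves to a compression set contained in $B\cup\{z\}$.

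The algorithm is *acyclic* if there is a partial order on its compression sets in which every such move is strictly upward. We require one order on all compression sets, independent of the target. Section 7 considers orders that depend on the target.

*Example: minimizing an objective.* Fix a linear order on a set of hypotheses, and consider the learner that outputs the least hypothesis agreeing with its sample. Suppose that every realizable sample has a subsample of at most $k$ examples with the same output. Rank small samples by their outputs, breaking ties arbitrarily. Adding examples cannot lower the output, so the highest small subsample of $S$ has the same output as $S$. This is a ranked scheme. It covers hard-margin support vector machines, the closure algorithm, and the order compression schemes of Darnstädt, Doliwa, Simon, and Zilles (2013). □

**Definition.** Let $q\ge2$. A nonempty family $F$ of samples is *$(k,q)$-branching* if it is closed under taking subsets, and every $B\in F$ with $|B|\le k$ is contained in $q$ pairwise conflicting members of $F$. A class *realizes* $F$ if every member of $F$ is realizable in it.

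LEMMA 1 *Suppose that $C$ realizes a finite $(k,q)$-branching family $F$. Then $C$ has no acyclic algorithm of size $k$. If $2^b<q$, it has no ranked scheme of size $k$ using $b$ bits.*

**Proof:** Given an acyclic algorithm, choose a maximal element $B$ among its compression sets that lie in $F$. There is one, because $F$ is finite and contains the empty set. By branching and closure under subsets, there is a point $x$ such that both $B\cup\{(x,0)\}$ and $B\cup\{(x,1)\}$ lie in $F$. The hypothesis $h_B$ mislabels one of these two examples. That example moves the algorithm to a higher compression set in $F$, a contradiction.

Given a ranked scheme, let $B$ be the highest member of $F$ with at most $k$ examples. Take $q$ pairwise conflicting members of $F$ that contain $B$. All their subsets lie in $F$, so each is compressed to $B$. Two of them receive the same bits, and no hypothesis agrees with both. ■

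Theorem 3 shows that branching is the only obstruction on a finite domain. The equivalence of its last two conditions is essentially Proposition 3 of Zhou et al. (2026).

THEOREM 3 *For a nonempty class $C$ on a finite domain, the following are equivalent.*

1. *$C$ has an acyclic iterative compression algorithm of size $k$.*
2. *$C$ realizes no $(k,2)$-branching family.*
3. *$C$ has a ranked compression scheme of size $k$.*

**Proof:** Lemma 1 shows that (1) implies (2).

Assume (2), and start with the family of all realizable samples. While the family is nonempty, choose a member $B$ with $|B|\le k$ whose supersets in the family do not conflict. Let $h_B$ agree with all of them, and delete them. What remains is closed under subsets, so the process continues until nothing remains. Rank the chosen sets downward in order of choice, and put all other small samples below them. Every sample is deleted at the highest chosen set that it contains. This gives (3).

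Given (3), use the values of $f$ as compression sets, and move from $B$ to $f(B\cup\{z\})$. This set is at least as high as $B$. It differs from $B$ because its hypothesis labels $z$ correctly. This gives (1). ■

*Example: VC dimension one.* A class of VC dimension one on a finite domain has an acyclic algorithm of size one. Otherwise it realizes a $(1,2)$-branching family. Choose a singleton $\{z\}$ in the family that agrees with the fewest concepts, and a point $x$ at which it branches. The points of $z$ and $x$ are not shattered, so for some label $y$, every concept agreeing with $(x,y)$ agrees with $z$. Then $\{(x,y)\}$ lies in the family and agrees with strictly fewer concepts, a contradiction. □

## 4. A branching family of records

In this section we construct a finite branching family, without yet specifying a concept class. Each point carries a bounded history of a process with several nested levels.

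**Definition.** Fix integers $M\ge2$, $R\ge1$, and $q\ge2$. A *record of level $0$* is a *letter* in $\{1,\ldots,q\}$. A *record of level $j\ge1$* is a tuple
$$u=(n;u_0,u_1,\ldots,u_R),$$
where $n\in\mathbb Z_M$ and each $u_i$ is a record of level $j-1$. We call $n$ the *clock*, $u_0$ the *current entry*, and $u_1,\ldots,u_R$ the *log*. Let $X_j$ be the finite set of records of level $j$.

One can think of a process of level $j$ as a sequence of rounds, each of which runs a process of level $j-1$. The log holds the final records of the preceding $R$ rounds.

All records of level $0$ are *siblings*. Two records of a higher level are siblings if they have the same clock and log, and their current entries are siblings. Every class of siblings has $q$ members.

The set $\mathrm{Rec}(u)$ of records *recent at $u$* is $\{u\}$ at level $0$. At a higher level, $w=(m;w_0,\ldots,w_R)$ belongs to $\mathrm{Rec}(u)$ if, for an *offset* $i\in\{0,1\}$,
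$$m=n-i,\qquad w_p=u_{i+p}\ \ (1\le p\le R-i),\qquad w_0\in\mathrm{Rec}(u_i).$$
By induction, $u\in\mathrm{Rec}(u)$. Since the clock determines the offset, induction also shows that $\mathrm{Rec}(u)$ contains no two distinct siblings.

Lemma 2 shows that a process of level $j$ can produce a new, freely chosen letter while keeping any $j$ records recent.

LEMMA 2 *Let $u\in X_j$ and $A\subseteq\mathrm{Rec}(u)$, with $|A|\le j$. There is a class $Q\subseteq X_j$ of siblings such that $A\subseteq\mathrm{Rec}(v)$ for every $v\in Q$.*

**Proof:** For $j=0$ the set $A$ is empty, and we take $Q=X_0$. For $j\ge1$, let $A_0$ be the set of members of $A$ with offset $0$.

Case 1: $|A_0|\le j-1$. Apply induction to $u_0$ and the current entries of the members of $A_0$, obtaining a class $Q'$. Put
$$Q=\{(n;v',u_1,\ldots,u_R):v'\in Q'\}.$$
The members of $A_0$ remain recent by the choice of $Q'$. The conditions for offset $1$ do not involve $u_0$, so the other members of $A$ remain recent too.

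Case 2: $|A_0|=j$. Then $A=A_0$. For any class $Q'\subseteq X_{j-1}$ of siblings, put
$$Q=\{(n+1;v',u_0,\ldots,u_{R-1}):v'\in Q'\}.$$
Each member of $A$ is recent at each member of $Q$, now with offset $1$. ■

**Definition.** For $u\in X_k$, let $\pi_u$ be the sample that labels the members of $\mathrm{Rec}(u)$ with $1$ and their other siblings with $0$. Let $F_k$ consist of all subsets of the samples $\pi_u$ that meet at most $k+1$ classes of siblings.

LEMMA 3 *The family $F_k$ is $(k,q)$-branching.*

**Proof:** It is nonempty and closed under subsets. Let $B\subseteq\pi_u$ with $|B|\le k$. For each point of $B$, put into $A$ the member of $\mathrm{Rec}(u)$ in its class of siblings. Take $Q$ from Lemma 2. For $v\in Q$ we have $A\subseteq\mathrm{Rec}(v)$, and therefore $B\subseteq\pi_v$. The union of $B$ with the restriction of $\pi_v$ to $Q$ thus lies in $F_k$. It labels $v$ with $1$ and the rest of $Q$ with $0$, so these $q$ samples conflict pairwise. ■

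## 5. Classes of logarithmic VC dimension

It remains to realize $F_k$ in a class of small VC dimension. We begin with a short construction that already gives an exponential lower bound.

THEOREM 4 *For every $k\ge2$ there is a class on a finite domain, with VC dimension $O(\log k)$ and Littlestone dimension $2^{O(k\log k)}$, that has no acyclic algorithm of size $k$.*

**Proof:** Take $q=2$ and $M=R=k(k+1)+1$. For $a\in\mathbb Z_M$, associate a word $\omega_a(u)$ with each record. At level $0$ it is the letter $u$. At higher levels it is the concatenation
$$\omega_a(u)=\omega_a(u_e)\,\omega_a(u_{e-1})\cdots\omega_a(u_0),\qquad e=(n-a)\bmod M.$$
Our class consists of the concepts
$$c_{a,u}=\{w\in X_k:\omega_a(w)\text{ is a prefix of }\omega_a(u)\},\qquad a\in\mathbb Z_M,\ u\in X_k.$$
The words of distinct siblings differ exactly in their last letter, so no concept contains two of them.

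We claim that if $w\in\mathrm{Rec}(u)$ at level $j$, then $\omega_a(w)$ is a prefix of $\omega_a(u)$ for all but at most $j$ values of $a$. This is clear at level $0$. At higher levels let $i$ be the offset of $w$. Unless $i=1$ and $a=n$, we have $e\ge i$ and
$$\omega_a(w)=\omega_a(u_e)\cdots\omega_a(u_{i+1})\,\omega_a(w_0).$$
The claim follows by induction applied to $w_0$ and $u_i$. Any $k+1$ members of $\mathrm{Rec}(u)$ therefore exclude fewer than $M$ values of $a$, and lie in a common concept. Hence the class realizes $F_k$, and Lemmas 1 and 3 apply.

For fixed $a$, a nonempty intersection of a concept with a given set of $d$ points is determined by a member whose word is longest. A shattered set of size $d$ thus satisfies $2^d\le M(d+1)$, and so $d=O(\log k)$.

An on-line learner that knows $a$ can predict $1$ exactly on the prefixes of the longest positive word seen so far. Every mistake lengthens that word, so it makes at most $M^k$ mistakes. Trying the values of $a$ in turn costs at most $M(M^k+1)$ mistakes. ■

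In particular, Theorem 2 cannot be improved to $d^{O(1)}(\log L)^{\gamma}$ for any $\gamma<1$.

## 6. Classes of VC dimension three

In this section we realize $F_k$ in VC dimension three. The concept for $u$ will contain a window of earlier rounds at each level.

There are two ways in which such concepts could shatter large sets. First, windows must overlap, so the concepts containing a given point can choose between two windows at every level. To make these choices dependent, we let the choice at one level determine the scale of the windows below it. Second, concepts could compare logs to unrelated depths at different levels. We tie these depths to a single radius, which decreases as the scales increase.

Fix $k\ge1$ and $q\ge2$, and put
$$\Lambda=8^{2^k},\qquad M=2\Lambda,\qquad T=2^{\Lambda^k},\qquad R=\Lambda T.$$

### 6.1. Windows

**Definition.** A *scale* is an integer $a$ with $1\le a<2^k$. For a clock $n$, the *window length* $\lambda_a(n)$ is the unique integer $\lambda$ with
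$$2\cdot8^a\le\lambda<6\cdot8^a,\qquad n-\lambda\equiv8^a\pmod{4\cdot8^a}.$$
The *color* $\chi_a(n)\in\{0,1\}$ and the *successor* $\sigma_a(n)$ are given by
$$n-\lambda_a(n)\equiv(1+4\chi_a(n))\,8^a\pmod{8^{a+1}},\qquad \sigma_a(n)=2a+\chi_a(n).$$

Let $\alpha=2a+\chi$ with $\chi\in\{0,1\}$. An integer is a *start for $\alpha$* if it is congruent to $(1+4\chi)8^a$ modulo $8^{a+1}$. Let $D_\alpha(m)$ be the least $D\ge0$ such that $m-D$ is a start for $\alpha$. All of these functions are well defined on $\mathbb Z_M$, because $8^{a+1}$ divides $M$.

LEMMA 4

*(a) If $a\le a'$, then $\lambda_a(n)\le\lambda_{a'}(n)<\Lambda$ and $\sigma_a(n)\le\sigma_{a'}(n)$.*

*(b) If $\alpha=\sigma_a(n)$ and $0\le i\le\lambda_a(n)$, then $D_\alpha(n-i)=\lambda_a(n)-i$.*

*(c) If $\alpha=2a+\chi$ and $D_\alpha(m)<6\cdot8^a$, then at most one $\alpha'>\alpha$ has $D_{\alpha'}(m)<D_\alpha(m)$.*

**Proof:** Part (a) follows from $6\cdot8^a<8^{a+1}\le\Lambda$ and $2a+1<2(a+1)$. For (b), the integer $n-\lambda_a(n)$ is a start for $\alpha$, and $0\le\lambda_a(n)-i<8^{a+1}$.

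For (c), note that an integer is a start for at most one value of $\alpha$. The largest power of two dividing it determines $a$, and its residue then determines $\chi$. Regard $m$ as an integer, and write $e=8^a$ and $s=m-D_\alpha(m)$. Any $\alpha'$ as in (c) has a start in the open interval $(s,s+6e)$. If $\alpha'\ge2a+2$, that start is a multiple of $8e$.

If $\chi=0$, then $s\equiv e\pmod{8e}$. The interval contains no multiple of $8e$, so $\alpha'=2a+1$. If $\chi=1$, then $\alpha'\ge2a+2$ and $s\equiv5e\pmod{8e}$. The interval contains exactly one multiple of $8e$, which determines $\alpha'$. ■

### 6.2. The concept class

**Definition.** For $u\in X_j$, $1\le a<2^{k-j+1}$, and a *radius* $0\le r\le R-\Lambda$, we define $c(u,a,r)\subseteq X_j$. At level $0$ it is $\{u\}$. At a higher level, let $u=(n;u_0,\ldots,u_R)$ and $w=(m;w_0,\ldots,w_R)$, and call $i=(n-m)\bmod M$ the offset of $w$. Then $w\in c(u,a,r)$ if and only if

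(i) $i\le\lambda_a(n)$;

(ii) $w_p=u_{i+p}$ for $1\le p\le\lambda_a(n)-i+r$;

(iii) $w_0\in c(u_i,\sigma_a(n),r)$.

LEMMA 5

*(a) The set $c(u,a,r)$ contains $\mathrm{Rec}(u)$, and contains no two distinct siblings.*

*(b) If $a\le a'$ and $r'\le r-\Lambda$, then $c(u,a,r)\subseteq c(u,a',r')$.*

**Proof:** Both parts are by induction on the level, and are clear at level $0$. In (a), a recent record satisfies (i) because $\lambda_a(n)\ge1$, and satisfies (ii) because $\lambda_a(n)+r\le R$. Siblings have the same offset, so (iii) reduces the statement about siblings to the next level.

In (b), Lemma 4(a) shows that (i) is preserved and that induction applies to (iii). Condition (ii) is preserved because $\lambda_{a'}(n)+r'\le\lambda_a(n)+r$. ■

**Definition.** The *color word* $\gamma(u,a)$ is empty at level $0$. At higher levels, with $\lambda=\lambda_a(n)$ and $\alpha=\sigma_a(n)$, it is
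$$\gamma(u,a)=\chi_a(n)\,\gamma(u_\lambda,\alpha)\,\gamma(u_{\lambda-1},\alpha)\cdots\gamma(u_0,\alpha).$$
For $u\in X_k$, the length of $\gamma(u,1)$ is at most $1+\Lambda+\cdots+\Lambda^{k-1}\le\Lambda^k$. Pad it on the right with zeros to length $\Lambda^k$, and read it as a binary number. This is the *code* $\rho(u)\in\{0,\ldots,T-1\}$. Put
$$r(u)=\Lambda\,(T-1-\rho(u)),\qquad c_u=c(u,1,r(u)),\qquad C_{k,q}=\{c_u:u\in X_k\}.$$

By Lemma 5(a), $c_u$ agrees with $\pi_u$. Thus $C_{k,q}$ realizes $F_k$.

### 6.3. The concepts that contain a given point

For $w\in X_k$, put $w^k=w$, and let $w^{j-1}$ be the current entry of $w^j$. Write $m_j$ for the clock of $w^j$. Let $U_w=\{u\in X_k:w\in c_u\}$.

For $u\in U_w$ we unfold the definition of membership. Start with $u^k=u$ and $a_k=1$. For $j=k,\ldots,1$, let $n_j$ be the clock of $u^j$, and put
$$i_j=(n_j-m_j)\bmod M,\qquad u^{j-1}=u^j_{i_j},\qquad a_{j-1}=\sigma_{a_j}(n_j).$$
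We call $(i_k,\ldots,i_1)$ the *address* of $w$ in $u$, and $\beta(u)=a_0$ the *signature* of $u$ at $w$. The signature determines every $a_j=\lfloor\beta(u)/2^j\rfloor$. By Lemma 4(b), the number
$$E_j:=\lambda_{a_j}(n_j)-i_j=D_{a_{j-1}}(m_j)\tag{1}$$
depends only on $w$ and $a_{j-1}$, and $0\le E_j<6\cdot8^{a_j}<\Lambda$. Condition (ii) for $w$ says that
$$u^j_{i_j+p}=w^j_p\qquad(1\le p\le E_j+r(u)).\tag{2}$$

Lemma 6 shows that the single order of the codes is compatible with the order of the signatures at every point.

LEMMA 6 *If $u,u'\in U_w$ and $\beta(u)<\beta(u')$, then $\rho(u)<\rho(u')$. Hence on $U_w$ the signature is a nondecreasing function of the code.*

**Proof:** By (2), the word $\gamma(u^j,a_j)$ begins with
$$P_j=(a_{j-1}\bmod2)\ \gamma(w^j_{E_j},a_{j-1})\cdots\gamma(w^j_1,a_{j-1}),$$
and continues with $\gamma(u^{j-1},a_{j-1})$. So $\gamma(u,1)$ begins with $P_kP_{k-1}\cdots P_1$. The block $P_j$ depends only on $w$ and $a_{j-1}$.

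Use primes for the quantities belonging to $u'$, and take the largest $j$ with $a_{j-1}\ne a'_{j-1}$. Then $a_j=a'_j$. Since $\beta(u)<\beta(u')$, we have $a_{j-1}=2a_j$ and $a'_{j-1}=2a_j+1$. The two color words share the prefix $P_k\cdots P_{j+1}$, and their next bits are $0$ and $1$ respectively. ■

**Definition.** A point $v$ *precedes* $w$ if one of the following holds.

- The clocks of $v^j$ and $w^j$ agree for every $j\ge1$.
- At the largest $j$ where they differ, the clock of $v^j$ is $m_j-\delta$ for some $1\le\delta<\Lambda$.

If $v,w\in c_u$, then $v$ precedes $w$ exactly when the address of $v$ is lexicographically at least that of $w$. Indeed, the two points are compared with the same records $u^j$ until their clocks first differ. At that level both offsets lie in $[0,\Lambda)$, and $M=2\Lambda$, so the second condition says that $v$ has the larger offset. In particular, every nonempty subset of a concept has a member that all its members precede.

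A *dyadic interval* is a set of integers of the form $\{\beta:\lfloor\beta/2^t\rfloor=\alpha\}$ with $t\ge0$. We also count the empty set as one. Any two dyadic intervals are nested or disjoint.

Lemma 7 is the main technical result. On the points preceding $w$, the $k$ levels of the construction reduce to one threshold and one exceptional interval.

LEMMA 7 *If $v$ precedes $w$, there are a number $\theta_v$ and a dyadic interval $H_v$, depending on $v$ and $w$, such that for all $u\in U_w$,*
$$v\in c_u\quad\Longleftrightarrow\quad\rho(u)\ge\theta_v\ \text{ and }\ \beta(u)\notin H_v.$$

**Proof:** If no $u\in U_w$ has $v\in c_u$, take $\theta_v=T$ and $H_v=\emptyset$. Otherwise let $\theta_v$ be the least code of such a $u$, attained by $u^*$.

First suppose that the clocks of $v$ and $w$ differ, and take $j$ and $\delta$ as in the definition. Let $u\in U_w$ and $r=r(u)$. Above level $j$ the point $v$ has the same offsets as $w$. At level $j$ its offset is $i_j+\delta$, since this sum is less than $M$. By (1) and (2), $v\in c_u$ if and only if all of the following hold.

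(A) $\delta\le E_j$.

(B) $v^t_p=w^t_p$ for all $t>j$ and $1\le p\le E_t+r$.

(C) $v^j_p=w^j_{\delta+p}$ for $1\le p\le E_j+r-\delta$.

(D) $v^{j-1}\in c(w^j_\delta,a_{j-1},r)$.

Here (B) is condition (ii) above level $j$, and (A) is condition (i) at level $j$. Given (A), conditions (C) and (D) are (ii) and (iii) at level $j$.

These conditions depend on $u$ only through its signature and radius. By Lemma 6, they therefore depend only on its code. Suppose that the code increases. Then $r$ falls by at least $\Lambda$, so no sum $E_t+r$ increases, and (B) and (C) are preserved. By Lemma 6, $a_{j-1}$ does not decrease, so Lemma 5(b) shows that (D) is preserved. Thus (B), (C), and (D) hold whenever $\rho(u)\ge\theta_v$.

It remains to see when (A) can fail for such a $u$. Let $\alpha$ be the value of $a_{j-1}$ for $u^*$. Then
$$\delta\le D_\alpha(m_j)<6\cdot8^{\lfloor\alpha/2\rfloor}.$$
If $\rho(u)\ge\theta_v$, then $a_{j-1}\ge\alpha$, and (A) fails exactly when $D_{a_{j-1}}(m_j)<\delta$. By Lemma 4(c), this happens for at most one value $\alpha'$ of $a_{j-1}$. Take $H_v=\{\beta:\lfloor\beta/2^{j-1}\rfloor=\alpha'\}$ if there is such a value, and $H_v=\emptyset$ otherwise.

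Finally, suppose that all clocks agree. Then $v\in c_u$ if and only if $v^0=w^0$ and the equalities in (B) hold at every level $t\ge1$. As before, these depend only on the code and are preserved when it increases. Take $H_v=\emptyset$. ■

### 6.4. A lower bound on the size of an acyclic algorithm

LEMMA 8 *Every set $W\subseteq X_k$ of four points has a nonempty subset that is not of the form $c\cap W$ with $c\in C_{k,q}$.*

**Proof:** We may assume that some concept contains $W$. Then $W=\{w,v_1,v_2,v_3\}$, where each $v_i$ precedes $w$. Apply Lemma 7, and number the points so that $\theta_{v_1}$ is the largest threshold.

If $c_u$ contains $w$ and $v_1$, its code meets all three thresholds. For $i=2,3$, it then omits $v_i$ exactly when $\beta(u)\in H_{v_i}$. If $H_{v_2}$ and $H_{v_3}$ are disjoint, the subset $\{w,v_1\}$ does not occur. Otherwise they are nested, say $H_{v_2}\subseteq H_{v_3}$, and the subset $\{w,v_1,v_3\}$ does not occur. ■

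THEOREM 5 *For all $k\ge1$ and $b\ge0$ there is a class on a finite domain, of VC dimension at most three, that has no acyclic iterative compression algorithm of size $k$ and no ranked compression scheme of size $k$ using $b$ bits. Its Littlestone dimension is at most $2^{7k2^k}$.*

**Proof:** Take $C_{k,q}$ with $q=2^b+1$. Lemma 8 bounds its VC dimension. It realizes $F_k$, so Lemmas 1 and 3 give both lower bounds.

For the Littlestone dimension, consider the following learner. It predicts $0$ until it sees a positive point $w$. By Lemmas 6 and 7, the concepts containing $w$ induce at most $T$ labelings of the points preceding $w$. The learner runs the Halving algorithm on these labelings, which makes at most $\log T=\Lambda^k$ mistakes, and it predicts $0$ on all other points.

A mistake on one of those other points reveals a positive point with a lexicographically smaller address in the target. The learner then starts again with that point as $w$. There are at most $\Lambda^k$ addresses, so the number of mistakes is at most
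$$\Lambda^k(\Lambda^k+1)\le2^{6k2^k+1}\le2^{7k2^k}.\qquad■$$

COROLLARY 1 *There is a single class of VC dimension at most three, on a countable domain, with no acyclic algorithm of any finite size. It has no ranked scheme of finite size using any fixed number of bits.*

**Proof:** Place all the classes $C_{k,q}$ on disjoint domains, extend their concepts by $0$, and take the union. A shattered set lies in one concept, and hence in one of these domains. Concepts from the other domains contribute only its empty subset, so by Lemma 8 it has at most three points. Lemma 1 applies for every $k$ and $q$. ■

COROLLARY 2 *For $d\ge3$ and $L/d$ sufficiently large, some finite class of VC dimension at most $d$ and Littlestone dimension at most $L$ needs size $\Omega(d\log\log(L/d))$ in every acyclic algorithm.*

**Proof:** Take the largest $k$ with $2^{7k2^k}\le L/d$, and let $s=\lfloor d/3\rfloor$. On $s$ disjoint copies of $X_k$, choose a concept of $C_{k,2}$ independently in each copy. The resulting class has VC dimension at most $3s$. Running one learner on each copy gives a mistake bound of at most $L$.

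The class realizes the family of unions of one member of $F_k$ from each copy. A sample with fewer than $s(k+1)$ examples has at most $k$ in some copy, and branches there. Apply Lemma 1. ■

## 7. A small compression scheme that is not acyclic

In this section we show that the classes $C_{k,q}$ are easy to compress when no common order is required.

Fix $w$, and list the codes that occur in $U_w$ in increasing order. If $v$ precedes $w$, Lemmas 6 and 7 show that the label of $v$ changes at most three times along this list. So there is a polynomial of degree at most three that is positive at the listed codes where $v$ has label $1$, and negative at the others. Fix such a polynomial, and let $\phi_w(v)\in\mathbb R^4$ be its vector of coefficients.

Fix default orders on points and on samples. The *anchor* of a realizable sample with a positive example is a positive point that all its positive points precede. Ties are broken by the default order.

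**The Anchored Compression Scheme (for $C_{k,q}$).**

- The compression function: If $S$ has no positive example, save nothing. Otherwise let $w$ be its anchor. Let $y$ be the shortest vector in $\mathbb R^4$ such that $\langle y,\phi_w(v)\rangle\ge1$ for the positive points $v$ of $S$, and $\langle y,\phi_w(v)\rangle\le-1$ for its negative points that precede $w$. Save $(w,1)$ and the first set of at most four of these examples whose constraints have the same shortest solution.
- The reconstruction function: From the empty set, predict $0$ everywhere. Otherwise compute $w$ and $y$ from the saved examples in the same way. Predict $1$ at $v$ exactly when $v$ precedes $w$ and $\langle y,\phi_w(v)\rangle>0$.

THEOREM 6 *The Anchored Compression Scheme is a stable compression scheme of size five for $C_{k,q}$. The iterative algorithm that recompresses its saved examples together with each mislabeled example never revisits a compression set on a realizable sequence.*

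**Proof:** If $c_u$ agrees with $S$, a large multiple of $(1,\rho(u),\rho(u)^2,\rho(u)^3)$ satisfies the constraints. So the shortest solution $y$ exists, and it is unique. It is a nonnegative combination of the signed vectors $\pm\phi_w(v)$ of the tight constraints. By Carathéodory's theorem for cones, four of them suffice, and $y$ is also the shortest solution for those four.

Every sample between the saved set and $S$ has the same anchor, the same shortest solution, and the same first choice of at most four examples. This proves stability, and shows that reconstruction recovers $w$ and $y$. The hypothesis is correct on the points of $S$ that precede $w$. All other points of $S$ are negative, so it is correct on them too.

Now fix a target. Precedence and the tie-breaking rule order its positive points linearly, and the anchor of a sample is its last positive point in this order. After a mistake the anchor either appears for the first time, advances, or stays the same. If it stays the same, the new point precedes it, and the old vector $y$ violates the new constraint. By uniqueness, $\|y\|$ then strictly increases. Thus the pair consisting of the anchor and $\|y\|$ increases lexicographically with every mistake. ■

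Each target therefore has its own order in which this algorithm moves upward. For $k\ge5$, Theorem 5 shows that these orders cannot be combined into one, and that no other algorithm of size $k$ avoids the difficulty.

## 8. Conclusions and related work

Finite VC dimension guarantees a compression scheme of bounded size, but it does not guarantee one that selects its examples by a fixed ranking. Equivalently, on finite domains, it does not guarantee an acyclic iterative algorithm of bounded size. In particular, the dependence on the Littlestone dimension in Theorem 2 cannot be removed.

### 8.1. Related constructions

The closest earlier separations are those of Zhou et al. (2026) and Huang and Lu (2026). The latter give classes with a stable scheme of size $d$ on which every fixed ranking needs $\Omega(d^2)$ examples. Theorems 5 and 6 widen this gap to five against an arbitrarily large number. Stable schemes are of interest because of their sharp generalization bounds (Bousquet, Hanneke, Moran, and Zhivotovskiy, 2020). The distinction between stable and ranked schemes parallels the distinction between violator spaces and LP-type problems, for which see Gärtner, Matoušek, Rüst, and Škovroň (2008).

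Alon, Hanneke, Holzman, and Moran (2021) gave partial concept classes of VC dimension one with no compression scheme of bounded size. By Theorem 1, those classes have no total extension of finite VC dimension. The work in Section 6 is to obtain a total extension for a branching family.

Two of our devices come from other areas. Cutting every level at a shifted residue, as in Section 5, is the layering technique of Baker (1994), applied recursively as Dvořák and Sereni (2020) do for graphs of bounded treewidth. Regions at widely separated scales with separated boundaries are a standard tool in Borel combinatorics, used for example by Conley and Miller (2016).

### 8.2. Open questions

On finite domains, acyclic algorithms of size one suffice in VC dimension one, and no bounded size suffices in dimension three. We do not know what happens in dimension two. For fixed $d\ge3$, the worst-case size lies between $\Omega(\log\log L)$ and $O(\log^2L)$, and we do not know its order of growth.

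Our lower bound does not apply to algorithms whose order depends on the target, such as the one in Theorem 6. We leave open whether every finite class has such an algorithm with size bounded in terms of its VC dimension.
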